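# Beyond Kernel Means: Optimal Conditional Two-Sample Testing under Sufficiently Smooth Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations with conditional kernel quantile embeddings suggest that quantiles reveal differences between $P(Y|X)$ and $Q(Y|X)$ that kernel means are slow to find. We ask whether any advantage survives when the mean test uses the best possible kernel. Throughout, two samples of size $n$ share a covariate density on $[0,1]^d$ that is bounded above and below, the response kernel is bounded, and the conditional quantile curves are $s$-Hölder. Separation is measured by the conditional kernel quantile discrepancy of order one. We prove three results. (1) For $s>d/2$, a test that scans thin polynomial bands detects separation of order $n^{-2s/(4s+d)}$ with no assumption on conditional densities. This is optimal already for scalar responses. (2) For scalar responses, every test that sees them only through the signs of boundedly many pairwise statistics needs separation of order $n^{-2/(d+1)}/\sqrt{\log n}$, however large $s$ is. This covers MMD and conditional mean embedding tests with a fixed number of permutations and any kernel not fitted to the responses. (3) For scalar responses with bounded densities and $s\ge1$, one MMD test attains the larger of these two rates, up to the logarithm. In that scalar model, kernel means are therefore optimal under Lipschitz quantiles. But when $d\ge5$ and $s>d/2$, they need about $\varepsilon^{-(d+1)/2}$ observations at separation $\varepsilon$, whereas $O(\varepsilon^{-3})$ suffice.

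## 1 Introduction

### 1.1 The Problem of Comparing Quantiles with Means

A conditional two-sample test decides whether a response depends on its covariates in the same way in two populations. The usual kernel approach compares conditional kernel mean embeddings, or KCMEs (Song et al., 2009; Chatterjee et al., 2024; Moskvichev et al., 2026). When the covariate laws agree, one can also apply the maximum mean discrepancy (MMD) to the joint samples (Gretton et al., 2012).

Anonymous (n.d.), building on Naslidnyk et al. (2025), replaced means by directional quantiles. They showed that the resulting conditional kernel quantile discrepancy (CKQD) is a metric, and studied its estimation under Lipschitz quantile curves. In their simulations it was more powerful than a KCME test with a Gaussian kernel. This leaves open whether the advantage is intrinsic or would disappear with a better kernel.

### 1.2 Limitations of Existing Theory

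The available results favor kernel means. Suitably tuned MMD tests are minimax when the densities are Sobolev smooth (Schrab et al., 2023; Li & Yuan, 2024). Where a fixed kernel has been shown to be suboptimal, a modified kernel restores optimality (Balasubramanian et al., 2021).

Smoothness of quantile curves is a different condition. It restricts how the conditional law moves with $x$, but allows atoms, gaps and arbitrarily fine oscillation in $y$. Related Wasserstein results treat estimation under Hölder continuity of order at most one (Dombry et al., 2023; Park et al., 2026) and conditional independence testing under Lipschitz conditions (Neykov et al., 2024). They do not give the testing rate under smoother quantiles.

Quadratic tests are known to be insufficient for spatially inhomogeneous signals in white noise (Lepski & Spokoiny, 1999), and fixed feature maps cannot efficiently learn a hidden direction (Yehudai & Shamir, 2019). We know of no earlier bound on the power of conditional two-sample tests that holds for all kernels and exceeds the minimax rate.

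### 1.3 An Alternative Path: From Boxes to Bands

Wasserstein tests traditionally count observations in boxes of many sizes (Do Ba et al., 2011). We count them in thin curved bands, similar to the strips used to detect filaments by Arias-Castro et al. (2006). Because quantile curves never cross, a small number of bands captures the whole discrepancy. The test finds these bands by searching, which a few pairwise statistics cannot do.

### 1.4 Our Contributions

1. A test with finite-sample level whose separation rate, for $s$-Hölder quantile curves with $s>d/2$, is the classical rate for testing a regression function (Theorem 1).
2. Lower bounds for scalar responses. They show that this rate is optimal, and that in high dimension it can be unattainable when $s<d/2$ (Theorem 2).
3. A lower bound in the scalar model for all kernel mean tests in the sense of Definition 4. It concerns actual power and assumes neither positive definiteness nor moment bounds (Theorem 3).
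4. An MMD test that matches the lower bounds up to $\sqrt{\log n}$, for scalar responses with bounded densities and $s\ge1$ (Theorem 4).

**Table 1:** Optimal separation radii in the regular scalar model of Definition 2, for $s\ge1$.

| Regime | All tests | Kernel mean tests, fixed $J$ |
|---|---|---|
| $s(d-3)\le d$, including $s=1$ | $n^{-2s/(4s+d)}$ | $n^{-2s/(4s+d)}$ |
| $s(d-3)>d$ and $s>d/2$ | $n^{-2s/(4s+d)}$ | $n^{-2/(d+1)}$, up to $\sqrt{\log n}$ |
| $s(d-3)>d$ and $s\le d/2$ | between $n^{-\frac{s}{s+d}-\frac1{d+1}}$ and $n^{-\frac{s}{s+d}}\log^{3/2}n$ | $n^{-2/(d+1)}$, up to $\sqrt{\log n}$ |

## 2 Preliminaries: From Quantile Embeddings to Separation Rates

### 2.1 Global Notation

We observe independent i.i.d. samples of size $n\ge2$ from laws $P$ and $Q$ on $[0,1]^d\times\mathcal Y$. Fix $s>0$, $\Lambda\ge2$ and an error probability $\eta\in(0,1/2)$. Positive constants $c,C$ depend only on $s,d,\Lambda,\eta$ and may change from line to line. A dyadic cube of *level* $l$ has side $2^{-l}$, and $\operatorname{avg}_B$ is the Lebesgue average over $B$.

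Put $r=\lceil s\rceil-1$. The class $\mathcal C^s(\Lambda)$ consists of functions on $[0,1]^d$ whose derivatives of orders $1,\dots,r$ are bounded by $\Lambda$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $\Lambda$.

### 2.2 Conditional Quantile Embeddings and CKQD

Let $k_Y$ be a measurable kernel on $\mathcal Y$ with separable reproducing kernel Hilbert space (RKHS) and $k_Y(y,y)\le1$. Let $\nu$ be a probability measure on the unit sphere of that space. Every direction $h$ on the sphere satisfies $|h(y)|\le1$. Write $q_{P,h}(x,\alpha)$ for the left-continuous quantile function of $h(Y)$ given $X=x$ under $P$.

**Definition 1 (Anonymous, n.d.).** *When $P_X=Q_X$, the discrepancy of order one is*
$$\mathrm{CKQD}(P,Q)=\int w(h)\,d\nu(h),\qquad w(h)=\int\!\!\int_0^1|q_{P,h}(x,\alpha)-q_{Q,h}(x,\alpha)|\,d\alpha\,dP_X(x).$$

The inner integral is a 1-Wasserstein distance, so it also equals the $L^1$ distance between the two distribution functions.

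### 2.3 The Testing Problem

**Assumption 1.** *$P_X=Q_X$, with a density between $1/\Lambda$ and $\Lambda$.*

**Assumption 2.** *For $\nu$-almost every $h$ and every $\alpha\in(0,1)$, the curves $q_{P,h}(\cdot,\alpha)$ and $q_{Q,h}(\cdot,\alpha)$ belong to $\mathcal C^s(\Lambda)$.*

For $s=1$, Assumption 2 is the Lipschitz condition of Anonymous (n.d.). With the linear kernel, it holds whenever $Y$ is a suitably smooth function of $X$ plus independent bounded noise of any shape.

**Definition 2.** *In the* regular scalar model, *$\mathcal Y=[0,1]$, $k_Y(y,y')=yy'$, Assumptions 1 and 2 hold, and both conditional laws have densities bounded by $\Lambda$. A test* separates at radius $\varepsilon$ *if, over this model, it rejects with probability at most $\eta$ when $P=Q$ and at least $1-\eta$ when $\mathrm{CKQD}(P,Q)\ge\varepsilon$.*

In this model $\mathrm{CKQD}(P,Q)=\int W_1(P(\cdot|x),Q(\cdot|x))\,dP_X(x)$. The linear kernel only specifies the alternatives. A test may use any kernel.

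## 3 The Quantile Band Test: Construction and Guarantees

### 3.1 Intuition: Counting along a Quantile Curve

Suppose that over a small cell of covariates, the $\alpha$-quantile curve of $Q$ lies above that of $P$. Then $P$ puts more mass than $Q$ below any curve that runs between them, whatever the shapes of the two laws. We approximate such a curve by piecewise polynomials of increasing accuracy. The difference in mass must then appear in the bands between consecutive approximations. Thin bands are more numerous but have less variable counts, and the gain exceeds the cost when $s>d/2$.

### 3.2 Formal Definition

Let $m$ be the largest integer with $2^{m\max(2s+d/2,\;s+d)}\le n$. A *cell* is a dyadic cube of level $m+m_0$. For a dyadic cube $B$ of level $l\le m$ with lower corner $x_B$, let $\Pi_B$ be the set of polynomials of degree at most $r$ in $2^l(x-x_B)$ with coefficients in $2^{-ls}\mathbb Z\cap[-C_0,C_0]$. The constants $m_0$ and $C_0$ are fixed in Lemmas 1 and 3.

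A *band* of level $l$ is a set
$$R=\{(x,y):x\in B,\ \pi(x)<y\le\pi'(x)\},\qquad \pi\in\Pi_B,\quad \pi'\in\Pi_{B^+},$$
where $B^+$ is the parent of $B$. For $l=0$ we take $\pi'=+\infty$. Let $\mathcal R_l$ be the collection of these bands, indexed by $(B,\pi,\pi')$, so that $\log|\mathcal R_l|\le C(l+1)$. The cube $B$ contains $D_l=2^{(m+m_0-l)d}$ cells $e$, and we put $R_e=R\cap(e\times\mathbb R)$.

**Definition 3 (Quantile Band Test).** *Draw two independent $\mathrm{Poisson}(n/2)$ integers. Accept if either exceeds $n$; otherwise keep that many observations from the respective samples. Draw $h_1,\dots,h_n$ independently from $\nu$. For a band $R$ over $B$, let $N_e$ and $N'_e$ count the points $(X,h_j(Y))$ of the two samples in $R_e$, and set*
$$Z_j(R)=\sum_{e\subset B}\frac{(N_e-N_e')^2-N_e-N_e'}{N_e+N_e'}\qquad(0/0=0).$$
*Reject if, for some $j\le n$, $l\le m$ and $R\in\mathcal R_l$,*
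$$Z_j(R)>4\sqrt{D_l}\,t_{j,l},\qquad t_{j,l}=\log\frac{|\mathcal R_l|\,j(j+1)(l+1)(l+2)}{\eta}.$$

The self-normalized count statistic is that of Chan et al. (2014).

### 3.3 Main Theoretical Guarantee: The Rate for Testing a Mean

**Theorem 1.** *Let $\varepsilon_n=n^{-2s/(4s+d)}$ if $s>d/2$, and $\varepsilon_n=n^{-s/(s+d)}(\log n)^{3/2}$ if $s\le d/2$. The band test rejects with probability at most $\eta$ whenever $P=Q$. Under Assumptions 1 and 2, it rejects with probability at least $1-\eta$ whenever $\mathrm{CKQD}(P,Q)\ge C\varepsilon_n$.*

*Proof sketch* (full proof in Appendix A). We bound $w(h)$ by a weighted sum of mass differences below quantile curves, and expand each difference into bands. The curves are totally ordered, so only $O(2^{ls})$ bands arise in each cube of level $l$. Cauchy–Schwarz then produces a band whose signal exceeds its threshold. The contributions of the levels are summable when $s>d/2$. □

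**Theorem 2.** *If a test separates at radius $\varepsilon$ in the regular scalar model, then*
$$\varepsilon\ge c\max\Big\{n^{-2s/(4s+d)},\ n^{-s/(s+d)-1/(d+1)}\Big\}.$$

*Proof sketch* (full proof in Appendix C). The first term comes from the classical construction for regression functions (Ingster & Suslina, 2003). For the second, we divide the sample space into about $n$ blocks and fill each with fine stripes of an independent random shape. A block contains too few observations to reveal that shape. □

**Remark 1 (The Role of $s=d/2$).** For $s>d/2$, comparing entire conditional laws has the same rate as comparing their means. This can fail for smaller $s$. If $s=d/4$ and $d\ge20$, the exponent for means is $1/4$, while Theorem 2 limits the exponent for distributions to $1/5+1/(d+1)<1/4$.

## 4 A Dimension Barrier for Kernel Mean Tests

### 4.1 The Class of Tests

Number the pooled observations $(X_i,Y_i)$, $i\le2n$, with the sample from $P$ first.

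**Definition 4 (Kernel Mean Test).** *A* pairwise statistic *has the form $T=\sum_{i,j}\phi_{ij}(Y_i,Y_j)$. The measurable real functions $\phi_{ij}$ may depend on all the covariates and on auxiliary randomness. A* kernel mean test with $J$ comparisons *is any measurable function of the covariates, the auxiliary randomness and the signs of $J$ pairwise statistics.*

The usual estimators of squared MMD are pairwise, for any kernel on the joint space. So is the averaged squared distance between two KCME estimates built from kernel ridge, Nadaraya–Watson or nearest-neighbor weights.

A deterministic threshold gives $J=1$, and calibration by $b$ permutations or wild bootstrap draws gives $J=b$. Aggregating $G$ kernels through their permutation ranks gives $J\le G(b+1)^2$. A median-heuristic bandwidth rounded to a finite grid is also covered, since comparing the median distance with a grid point is a pairwise comparison.

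### 4.2 The Lower Bound

**Theorem 3.** *There is an absolute constant $K$ with the following property. For every $\delta\in(0,1)$ and every kernel mean test with $J$ comparisons, the regular scalar model contains pairs $(P,Q)$ and $(P^0,P^0)$, with $P^0=(P+Q)/2$, such that*
$$\mathrm{CKQD}(P,Q)\ge c\,(\delta/J)^K\,\frac{n^{-2/(d+1)}}{\sqrt{\log n}}$$
*and the rejection probabilities under the two pairs differ by at most $\delta$.*

*Proof sketch* (full proof in Appendix D). The two laws differ on stripes of width $1/\lambda$ that follow a random quadratic surface. We generate each response by using a biased sign to choose between two uniform candidates. Every pairwise statistic becomes a quadratic polynomial in these signs, and the alternative acts only on a small random subset of them. The sign of a quadratic polynomial is usually settled by the variables outside such a subset. A fourth-moment estimate shows that the stripes are unlikely to overturn it once $\lambda^{d+1}$ exceeds $n^2$ by a logarithmic factor. □

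### 4.3 A Matching Kernel

**Theorem 4.** *Let $s\ge1$. In the regular scalar model, an MMD test with one deterministic positive definite kernel and a deterministic threshold separates at radius $C\max\{n^{-2s/(4s+d)},n^{-2/(d+1)}\}$.*

*Proof sketch* (full proof in Appendix E). We repeat the band decomposition with staircases in place of polynomials. The bands become unions of fixed boxes, which a weighted sum of histogram kernels detects. □

Theorems 1–4 give Table 1, on taking $\delta<1-2\eta$ in Theorem 3. In particular, let $d\ge5$ and $s>d/2$. At radius $\varepsilon$, the band test needs $O(\varepsilon^{-2-d/(2s)})$ observations, an exponent below 3. Every kernel mean test with fixed $J$ needs at least $\varepsilon^{-(d+1)/2}$, up to logarithms. Allowing $J=n^{o(1)}$ does not change the latter exponent.

## 5 Discussion and Limitations

**Discussion.** In the regular scalar model, Lipschitz quantiles give no advantage in rate over a well-chosen kernel. The advantage appears with further smoothness, which lets observations with distant covariates be compared along a common quantile curve. A pairwise statistic must fix its comparisons before that curve is known. The hard alternatives have smooth conditional densities between $1/2$ and $3/2$, so the effect does not come from atoms or heavy tails.

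**Limitations.**

- **Design.** We need $P_X=Q_X$ with a density bounded above and below, and the tests use $s$ and $\Lambda$.
- **Low smoothness.** In the last row of Table 1, the minimax exponent is determined only to within $1/(d+1)$.
- **Nonlinear response kernels.** Theorem 1 allows them, but Assumption 2 is then restrictive for $s>1$. Theorems 2–4 concern the scalar model.
- **Other statistics.** Theorem 3 does not cover general kernels learned from the responses, or studentized statistics. We also make no claim about the power of the Nadaraya–Watson CKQD statistic of Anonymous (n.d.).
- **Computation.** The scan is polynomial in $n$ for fixed $s$ and $d$, but its exponent is large.

## 6 Conclusion and Future Work

When quantile curves have smoothness above $d/2$, conditional laws can be compared at the rate for a regression function. In dimension five and above, no kernel mean test with boundedly many comparisons attains that rate in the regular scalar model. Natural next steps are to close the gap for $s\le d/2$, and to replace the scan by a kernel built from a fitted quantile regression.

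## References

Anonymous. Conditional kernel quantile embeddings: A nonparametric framework for conditional two-sample testing. Manuscript under review, n.d.

E. Arias-Castro, D. Donoho, and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Annals of Statistics*, 2006.

K. Balasubramanian, T. Li, and M. Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. *JMLR*, 2021.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

A. Chatterjee, Z. Niu, and B. Bhattacharya. A kernel-based conditional two-sample test using nearest neighbors. arXiv:2407.16550, 2024.

I. Diakonikolas, D. Kane, S. Liu, and T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. *FOCS*, 2025.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

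K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 2011.

C. Dombry, T. Modeste, and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

V. Kabanets, D. Kane, and Z. Lu. A polynomial restriction lemma with applications. *STOC*, 2017.

O. Lepski and V. Spokoiny. Minimax nonparametric hypothesis testing: The case of an inhomogeneous alternative. *Bernoulli*, 1999.

T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR*, 2024.

P. Moskvichev, S. L. Chau, and D. Sejdinovic. Measuring differences between conditional distributions using kernel embeddings. arXiv:2605.02260, 2026.

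M. Naslidnyk, S. L. Chau, F.-X. Briol, and K. Muandet. Kernel quantile embeddings and associated probability metrics. *ICML*, 2025.

M. Neykov, L. Wasserman, I. Kim, and S. Balakrishnan. Nearly minimax optimal Wasserstein conditional independence testing. *Information and Inference*, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Park, K.-S. Moon, and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, and A. Gretton. MMD aggregated two-sample test. *JMLR*, 2023.

L. Song, J. Huang, A. Smola, and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*, 2009.

E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

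## A Proof of Theorem 1 (The Band Test)

### A.1 Local Polynomial Bounds

**Lemma 1.** *There are constants $m_0,K_0,C_*$ such that the following hold for every dyadic cube $B$ of level $l$ and all $f,g\in\mathcal C^s(2\Lambda)$.*

*(a) $\sup_B|f|\le C_*(\operatorname{avg}_B|f|+2^{-ls})$.*

*(b) Suppose $\sup_Bf=\sup_B|f|\ge K_02^{-ls}$, $g\ge0$ and $\sup_Bg\ge K_02^{-ls}$. Then on some dyadic subcube of level $l+m_0$, we have $f\ge\frac12\sup_Bf$ and $g\ge c\sup_Bg$.*

*Proof.* On $B$, each function is within $C2^{-ls}$ of a Taylor polynomial of degree at most $r$. Part (a) follows from the equivalence of norms on these polynomials.

For (b), rescale $B$ to the unit cube and both suprema to 1. The Taylor errors are now at most $C/K_0$, and the polynomials are $C$-Lipschitz. For large $K_0$, we therefore have $f\ge1/2$ on a dyadic cube $B'$ of fixed side. By equivalence of norms, the polynomial of $g$ has absolute value at least some $c'>0$ at a point of $B'$, where $c'$ does not depend on $K_0$. Take $K_0$ so large that the Taylor error is below $c'/4$. Then $g\ge c'/2$ on a dyadic subcube of $B'$ of small fixed side. □

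### A.2 From Transport Cost to Masses

Fix a direction $h$ for which Assumption 2 holds. Replace $Y$ by $h(Y)\in[-1,1]$ and drop $h$ from the notation. Put $\mu=P-Q$, $M=P+Q$ and $\delta=2^{-ms}$, and write $q_P(\alpha)$ for $q_P(\cdot,\alpha)$.

Set $q_P(0)=-1$, $q_P(1)=q_P(1-)$ and $q_P(1+)=1$. Let $\mathcal L_P$ consist of all convex combinations of $q_P(\alpha)$ and $q_P(\alpha+)$, for $\alpha\in[0,1]$. This family is totally ordered pointwise. It lies in $\mathcal C^s(\Lambda)$, which is convex and closed under bounded pointwise limits. Since all jumps in $\alpha$ have been filled in, $\operatorname{avg}_B$ maps $\mathcal L_P$ onto $[-1,1]$ for every cube $B$.

**Lemma 2.** *Fix a constant $C_1$. After exchanging $P$ and $Q$ if necessary, there are finitely many cells $e_i$, curves $g_i\in\mathcal L_P$ and weights $a_i\ge0$ with two properties. First, for all $x,y$ and $b\ge0$,*
$$\sum_ia_i\mathbf 1\{x\in e_i,\ y-b\le g_i(x)\le y\}\le b+C\delta.\tag{1}$$
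*Second, for all measurable $\tilde g_i$ with $g_i\le\tilde g_i\le g_i+C_1\delta$,*
$$w\le C\delta+C\sum_ia_i\,\big|\mu\{(x,y):x\in e_i,\ y\le\tilde g_i(x)\}\big|.\tag{2}$$

*Proof.* **Step 1: Construct the triples.** For a cube $B$ of level $m$, put $\Delta_B(\alpha)=\sup_B|q_Q(\alpha)-q_P(\alpha)|$. Then $w\le\sum_BP_X(B)\int\Delta_B(\alpha)\,d\alpha$. Call $(B,\alpha)$ *positive* if $\sup_B(q_Q(\alpha)-q_P(\alpha))=\Delta_B(\alpha)$. After exchanging $P$ and $Q$ if necessary, positive pairs contribute at least half of this sum.

Let $\tau=K_0\delta$. For each $B$, choose curves $g_{B,k}\in\mathcal L_P$, $0\le k\le2/\tau$, with $\operatorname{avg}_Bg_{B,k}=-1+k\tau$. They increase with $k$. By Lemma 1(a), each gap $g_{B,k}-g_{B,k-1}$ has supremum between $\tau$ and $C\delta$ on $B$. For every cell $e\subset B$ and every $k\ge1$, take the triple
$$\big(e,\ g_{B,k},\ a_{e,k}\big),\qquad a_{e,k}=\inf_e(g_{B,k}-g_{B,k-1}).$$
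Each weight is at most the corresponding gap at $x$, so (1) follows by telescoping.

**Step 2: Bound each mass difference.** Let $A_{e,k}$ be the interval of levels $\alpha$ for which $q_P(\alpha)\le g_{B,k}$ and $g_{B,k}+C_1\delta<q_Q(\alpha)$ throughout $e$. For each $x$ and $t$,
$$\big|\{\alpha:q_P(x,\alpha)\le t<q_Q(x,\alpha)\}\big|=\big(F_P(t|x)-F_Q(t|x)\big)_+,$$
where $F_P,F_Q$ are the conditional distribution functions. If $|A_{e,k}|>0$, it follows that $F_P-F_Q\ge|A_{e,k}|$ along the whole perturbed curve over $e$. Since $P_X=Q_X$, the corresponding mass difference in (2) is at least $P_X(e)|A_{e,k}|\ge cP_X(B)|A_{e,k}|$.

**Step 3: Count the contributing curves.** Let $(B,\alpha)$ be positive with $\Delta:=\Delta_B(\alpha)\ge K_1\delta$, where $K_1$ is a large constant. Put $u=\operatorname{avg}_Bq_P(\alpha)$ and $c_*=1/(8C_*)$. Lemma 1(a), applied to $1-q_P(\alpha)$, gives $\Delta\le C_*(1-u+\delta)$. Hence $u+c_*\Delta\le1$, and at least $c_*\Delta/(2\tau)$ indices $k$ satisfy $u<-1+k\tau\le u+c_*\Delta$.

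For each such $k$, the total order and Lemma 1(a) give
$$0\le g_{B,k}-q_P(\alpha)\le C_*(c_*\Delta+\delta)\le\Delta/4\quad\text{on }B.$$
Lemma 1(b) supplies a cell $e\subset B$ on which $q_Q(\alpha)-q_P(\alpha)\ge\Delta/2$, and for which $a_{e,k}\ge c\tau$. As $C_1\delta<\Delta/4$, we have $\alpha\in A_{e,k}$. Therefore
$$\sum_{e\subset B}\sum_ka_{e,k}\mathbf 1\{\alpha\in A_{e,k}\}\ge c\Delta.$$
Integrate over $\alpha$, multiply by $P_X(B)$, sum over $B$ and apply Step 2. The pairs with $\Delta<K_1\delta$ contribute at most $K_1\delta$, so (2) follows. □

Taking $y=1$ and $b=2$ in (1) shows that the total weight on any one cell is at most $C$.

### A.3 From Masses to Bands

For a band $R$ over $B$, put
$$V(R)=\sum_{e\subset B}\frac{\mu(R_e)^2}{M(R_e)+4/n}.$$

**Lemma 3.** *For a suitable $C_0$,*
$$w\le C2^{-ms}+C\sum_{l=0}^m2^{l(d-s)/2}\max_{R\in\mathcal R_l}V(R)^{1/2}.$$

*Proof.* For a cube $B$ of level $l\le m$, give $g\in\mathcal L_P$ the label $\lfloor2^{ls}\operatorname{avg}_Bg\rfloor$. Curves with the same label are ordered, so by Lemma 1(a) they differ by at most $C2^{-ls}$ on $B$.

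Let $b_l=C_22^{-ls}$. For each label, take the Taylor polynomial at $x_B$ of one curve with that label, add $(b_l+b_{l-1})/2$, and round the coefficients to $2^{-ls}\mathbb Z$. The total error is at most $C2^{-ls}$, with $C$ independent of $C_2$. For large $C_2$ we obtain piecewise polynomials $\pi_l[g]$, which on each $B$ depend only on the label of $g$, such that
$$g+b_l\le\pi_l[g]\le g+b_{l-1}.$$
Their pieces lie in $\Pi_B$ if $C_0=\Lambda+2+b_{-1}$. They decrease with $l$, and we set $\pi_{-1}[g]=+\infty$.

Apply Lemma 2 with $C_1=2^sC_2$ and $\tilde g_i=\pi_m[g_i]$. Let $R^{l,i}$ be the band between $\pi_l[g_i]$ and $\pi_{l-1}[g_i]$ over the cube of level $l$ containing $e_i$. Since $\mu(e_i\times\mathbb R)=0$, telescoping gives
$$w\le C\delta+C\sum_{l=0}^m\Sigma_l,\qquad\Sigma_l=\sum_ia_i\big|\mu(R^{l,i}_{e_i})\big|.$$

Fix $l$. Over a given cube, $R^{l,i}$ is determined by the labels of $g_i$ in that cube and in its parent. Both labels are nondecreasing along $\mathcal L_P$ and take at most $C2^{ls}$ values. Hence at most $C2^{l(d+s)}$ distinct bands occur in total.

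For nonempty $R_e$, let $a_{R,e}$ be the sum of the $a_i$ with $R^{l,i}=R$ and $e_i=e$. If $l\ge1$, every point of $R^{l,i}$ satisfies $y-b_{l-2}\le g_i(x)\le y$. Thus (1) gives
$$\sum_{R,e}a_{R,e}\mathbf 1_{R_e}\le C2^{-ls}.$$
For $l=0$ this follows from the bound on the total weight of a cell. In particular, $a_{R,e}\le C2^{-ls}$ and $\sum a_{R,e}M(R_e)\le C2^{-ls}$. Also $\sum a_{R,e}\le C2^{md}$, and $2^{md}/n\le2^{-ms}$ by the choice of $m$. Cauchy–Schwarz now gives
$$\Sigma_l^2\le\Big(\sum_{R\text{ occurring}}V(R)\Big)\sum_{R,e}a_{R,e}^2\Big(M(R_e)+\frac4n\Big)\le C2^{l(d+s)}\,2^{-2ls}\max_{R\in\mathcal R_l}V(R).\qquad\square$$

### A.4 Error Probabilities

We analyze the test with uncapped Poisson sample sizes. The cap can only reduce the rejection probability, and by Chebyshev's inequality it reduces it by at most $4/n$. We may assume $4/n\le\eta/3$, because for bounded $n$ the power claim is vacuous once $C$ is large.

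**Type I error.** Given its total count $N\ge1$, a cell contributes $S^2/N-1$, where $S$ is a sum of $N$ fair signs. Different cells are independent. For $0\le u\le1/3$, comparison of even moments with a Gaussian gives
$$\mathbb Ee^{u(S^2/N-1)}\le e^{-u}(1-2u)^{-1/2}\le e^{3u^2}.$$
Taking $u=1/(3\sqrt{D_l})$ yields $\mathbb P(Z_j(R)>4\sqrt{D_l}\,t)\le e^{1/3-4t/3}\le e^{-t}$ for $t\ge1$. The union bound over $j,l,R$ is at most $\eta$.

**Power of one band.** For a cell with $M(R_e)>0$, put $\rho=\mu(R_e)/M(R_e)$ and $v=nM(R_e)/2$. Its count $N$ is $\mathrm{Poisson}(v)$. Its contribution is $z=N^{-1}\sum_{i\ne i'}\sigma_i\sigma_{i'}$, with independent signs of mean $\rho$. Thus
$$\mathbb E[z|N]=(N-1)_+\rho^2,\qquad\operatorname{Var}(z|N)\le2+4(N-1)_+\rho^2.$$
It follows that $\mathbb Ez=\rho^2(v-1+e^{-v})\ge\rho^2v^2/(2+v)$. Since $\operatorname{Var}((N-1)_+)\le v$ and $\rho^4v\le\mathbb Ez+1$, we also have $\operatorname{Var}z\le3+5\mathbb Ez$. Summing over cells,
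$$\mathbb EZ_j(R)\ge nV(R)/2,\qquad\operatorname{Var}Z_j(R)\le3D_l+5\,\mathbb EZ_j(R).$$
By Chebyshev's inequality, there is a constant $\Theta$ such that $nV(R)\ge\Theta\sqrt{D_l}\,t_{j,l}$ implies rejection with probability at least $1-\eta/3$.

**Existence of a good band.** Suppose no band meets this condition for the direction $h_j$. Since $t_{j,l}\le Cj(l+1)$, Lemma 3 gives
$$w(h_j)\le C2^{-ms}+C\sqrt j\;\frac{2^{md/4}}{\sqrt n}\sum_{l=0}^m\sqrt{l+1}\;2^{-l(2s-d)/4}.$$
If $s>d/2$, the sum is bounded and $2^{md/4}/\sqrt n\le2^{-ms}$. If $s\le d/2$, the last summand is the largest and $2^{m(d-s)/2}/\sqrt n\le2^{-ms}$. In both cases $w(h_j)<C_3j\varepsilon_n$, where we take $C_3$ large enough that $2/(C_3\varepsilon_n)\le n$.

**Existence of a good direction.** Since $w\le2$,
$$\sum_{j\le n}\nu\{w\ge C_3j\varepsilon_n\}=\int\Big\lfloor\frac{w}{C_3\varepsilon_n}\Big\rfloor d\nu\ge\frac{\mathrm{CKQD}(P,Q)}{C_3\varepsilon_n}-1.$$
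When the right side is at least $\log(3/\eta)$, independence shows that some $j$ has $w(h_j)\ge C_3j\varepsilon_n$, except with probability $\eta/3$. Adding the three failure probabilities completes the proof. □

## B A Family of Striped Alternatives

The construction is a conditional analogue of the hidden-direction examples of Diakonikolas et al. (2017). Fix the following smooth functions.

- $\zeta:[0,1]\to[0,1]$ vanishes near the endpoints and equals 1 on $[1/4,3/4]$.
- $\omega(x)=\prod_k\omega_0(x_k)$, where $0\le\omega_0\le1$ is nonzero with compact support in $(0,1)$.
- $\bar\omega$ has compact support in $(0,1)^d$ and equals 1 on the support of $\omega$.
- $\psi\ne0$ has compact support in $(0,1)$, with $|\psi|\le1/8$ and $\int v^k\psi(v)\,dv=0$ for $0\le k\le d$.

Let $0<a\le1/2$ and $\lambda\ge12$. The parameter $\theta=(t,\xi)$ consists of a uniform $t\in[-1,1]^{2d}$ and independent fair signs $\xi_j$, one for each integer $j$ with $[j,j+1]\subset[\lambda/3,2\lambda/3]$. Put
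$$f(x)=c_1\bar\omega(x)\sum_{k=1}^d(t_kx_k+t_{d+k}x_k^2),\qquad\varphi(v)=\sum_j\xi_j\psi(\lambda v-j),$$
where $c_1\le1$ is so small that $|f|\le1/12$ and $|f\zeta'|\le1/8$.

Let $X$ be uniform and put $\Phi_x(y)=y+af(x)\zeta(y)$. Define $P_\theta$ and $Q_\theta$ by giving $\Phi_x(Y)$ the conditional density $1\pm a\omega(x)\varphi(v)$, with the plus sign for $P_\theta$. Since $\zeta=1$ wherever the stripes are present, $Y$ has conditional density
$$1+af(x)\zeta'(y)\pm a\,b_\theta(x,y),\qquad b_\theta(x,y)=\omega(x)\varphi(y+af(x)).\tag{3}$$
These densities lie in $[1/2,3/2]$. Put $P^0_\theta=(P_\theta+Q_\theta)/2$. Below, $\theta'$ is an independent copy of $\theta$, and inner products are in $L^2([0,1]^{d+1})$.

**Lemma 4.** *(a) For each $k\ge1$, the derivatives of order $k$ of the quantile curves of $P_\theta,Q_\theta,P_\theta^0$ are at most $C_ka$, uniformly in $\alpha,\lambda,\theta$. Near the boundary of $[0,1]^d$, the conditional laws are uniform.*

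*(b) $\mathrm{CKQD}(P_\theta,Q_\theta)\ge ca/\lambda$.*

*(c) $\mathbb E\langle b_\theta,b_{\theta'}\rangle^2\le C\lambda^{-1}(a\lambda)^{-d}$ and $\mathbb E\langle b_\theta,b_{\theta'}\rangle^4\le C\lambda^{-2}(a\lambda)^{-2d}\log^d(2+a\lambda)$.*

*Proof.* (a) Let $\psi_1(v)=\int_0^v\psi$, which has compact support in $(0,1)$. For $|z|\le1$, let $G(z,\cdot)$ be the inverse of $v\mapsto v+z\psi_1(v)$. The function $G$ is smooth. If $\lambda\alpha\in[j,j+1]$ for a stripe index $j$, the $\alpha$-quantile of $\Phi_x(Y)$ is
$$\big(j+G(\pm a\xi_j\omega(x),\lambda\alpha-j)\big)/\lambda.$$
Otherwise, and always under $P_\theta^0$, it is $\alpha$. Moreover, $\Phi_x^{-1}(v)$ is a fixed smooth function of $(af(x),v)$. The chain rule gives the derivative bounds, and the cutoffs give the boundary statement.

(b) The two distribution functions differ by $2a\omega(x)\lambda^{-1}\sum_j\xi_j\psi_1(\lambda(y+af(x))-j)$. There are at least $\lambda/6$ terms, with disjoint supports. Integrating gives the bound.

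(c) Let $\tilde f$ and $\xi'$ belong to $\theta'$, and put $\Psi(z)=\int\psi(v)\psi(v+z)\,dv$. Then
$$\langle b_\theta,b_{\theta'}\rangle=\lambda^{-1}\sum_{j,j'}\xi_j\xi'_{j'}\gamma(j-j'),\qquad\gamma(z)=\int\omega^2\,\Psi\big(z-a\lambda(f-\tilde f)\big)\,dx.$$
Given $f$ and $\tilde f$, the second moment is at most $\lambda^{-1}\sum_{k\in\mathbb Z}\gamma(k)^2$. By Khintchine's inequality, applied twice, the fourth moment is at most a constant times the square of this.

Put $I(u)=\int\omega^2e^{iu(f-\tilde f)}dx$. By Plancherel's theorem,
$$\sum_k\gamma(k)^2\le2\int(\gamma^2+\gamma'^2)=C\int(1+z^2)|\hat\psi(z)|^4\,|I(a\lambda z)|^2\,dz.\tag{4}$$
The integral $I(u)$ is a product of $d$ independent factors of the form
$$A(z_1,z_2)=\int\omega_0(x)^2e^{i(z_1x+z_2x^2)}dx,$$
where $(z_1,z_2)$ has density at most $Cu^{-2}$ and $|z_2|\le2|u|$. Plancherel gives $\int|A|^2dz_1\le2\pi$. Van der Corput's lemma (Stein, 1993, Chapter VIII) gives $|A|\le C(1+|z_2|)^{-1/2}$. Hence
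$$\mathbb E|I(u)|^2\le C|u|^{-d},\qquad\mathbb E|I(u)|^4\le C|u|^{-2d}\log^d(2+|u|).$$
Insert the first bound into (4). For the fourth moment, square (4), apply Cauchy–Schwarz and insert the second bound. The integrals converge because $\hat\psi$ is a Schwartz function that vanishes to order $d+1$ at zero. □

## C Proof of Theorem 2 (Lower Bounds for All Tests)

For each term, it suffices to construct mixtures of null and alternative laws of the data whose total variation distance is less than $1-2\eta$.

**First term.** Divide $[0,1]^d$ into cubes $B$ of side $1/k$, where $k=\lceil n^{2/(4s+d)}\rceil$. With independent fair signs $\xi_B$, put $g(x)=ak^{-s}\sum_B\xi_B\,\omega(k(x-x_B))$. Let $Q$ be uniform on $[0,1]^{d+1}$. Let $P$ have uniform covariates and conditional distribution function $y+g(x)\zeta(y)$.

The quantile curves of $P$ are smooth functions of $g$. So for a small constant $a$ the pair lies in the model, and $\mathrm{CKQD}(P,Q)=cak^{-s}$. The chi-squared divergence of the mixture from the null $(Q,Q)$ satisfies
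$$1+\chi^2=\mathbb E\Big(1+Ca^2k^{-2s-d}\sum_B\xi_B\xi_B'\Big)^n\le\exp(Ca^4n^2k^{-4s-d})\le e^{Ca^4}.$$
Taking $a$ small proves the first bound.

**Second term.** Put $k=\lceil n^{1/(s+d)}\rceil$ and $k'=\lceil k^s\rceil$. Divide $[0,1]^{d+1}$ into blocks of width $1/k$ in each covariate and height $1/k'$. Their number lies between $n$ and $Cn$. Give the blocks equal mass, and place in each a rescaled copy of $(P_\theta,Q_\theta)$ with its own independent $\theta$. For the null, use copies of $(P_\theta^0,P_\theta^0)$.

By Lemma 4(a), the quantile curves join smoothly, and their derivatives of order $j$ are at most $C_jak^{j-s}$. Interpolating between orders $r$ and $r+1$ (for $r=0$, using that the curves stay within $Cak^{-s}$ of a constant) shows that they lie in $\mathcal C^s(\Lambda)$ for a small fixed $a$. By Lemma 4(b), the discrepancy is at least $c/(\lambda k')$.

Give the test two samples of independent $\mathrm{Poisson}(Ln)$ sizes. For a large constant $L$, both contain at least $n$ observations with probability as close to one as we wish. The blocks are now independent, and each contains a Poisson number $N$ of points with mean at most $2L$.

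Write $\rho_\theta=1+af\zeta'$, and mark each point by its sample label $A=\pm1$. Given $N$, the two mixture densities within a rescaled block, relative to uniform points and fair labels, are
$$p_1=\mathbb E_\theta\prod_{i\le N}(\rho_\theta+aA_ib_\theta)(x_i,y_i),\qquad p_0=\mathbb E_\theta\prod_{i\le N}\rho_\theta(x_i,y_i)\ge2^{-N}.$$
Expanding the square gives
$$\int(p_1-p_0)^2=\mathbb E\Big[\big(\langle\rho_\theta,\rho_{\theta'}\rangle+a^2\langle b_\theta,b_{\theta'}\rangle\big)^N-\langle\rho_\theta,\rho_{\theta'}\rangle^N\Big]\le4^N\,\mathbb E\langle b_\theta,b_{\theta'}\rangle^2,$$
because the linear term vanishes under $\xi\mapsto-\xi$. By Lemma 4(c), each block has chi-squared divergence at most $C\,\mathbb E[8^N]\,\lambda^{-d-1}\le C\lambda^{-d-1}$. The total divergence is therefore at most $\exp(Cn\lambda^{-d-1})-1$. Taking $\lambda$ to be a large multiple of $n^{1/(d+1)}$ proves the second bound. □

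## D Proof of Theorem 3 (The Barrier for Kernel Mean Tests)

### D.1 A Restriction Lemma

The next lemma is a variant, for biased signs, of the polynomial restriction lemma of Kabanets et al. (2017). Diakonikolas et al. (2025) prove lower bounds for polynomial threshold tests in a Gaussian problem.

We use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10). If $\sigma_i$ are independent signs with $|\mathbb E\sigma_i|\le1/2$, then every polynomial $p$ of degree at most two satisfies $\mathbb Ep(\sigma)^4\le C_H(\mathbb Ep(\sigma)^2)^2$, where $C_H$ is an absolute constant.

Write $p(z)=p(0)+\ell\cdot z+z^\top Hz$, with $H$ symmetric and zero on the diagonal. For a set $S$ of indices, put
$$D_S=\|(\nabla p(\sigma))_S\|_2+\|H_{S\times S}\|_F.$$

**Lemma 5.** *Let $\sigma$ be as above. Given $\sigma$, let $S$ contain each index independently with probability at most $a\le1$. There are absolute constants $C,\kappa>0$ such that $\mathbb P(D_S>u|p(\sigma)|)\le Ca^\kappa/u$ for $0<u\le1$.*

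*Proof.* Let $\rho=\operatorname{sd}(p)/\|p\|_{L^2}$, with $\rho=0$ if $p=0$, and let $\Xi=\min(\rho,1/4)$. Normalize $\|p\|_{L^2}=1$. Leave each variable free with a small probability $a_0\le1/4$, and reveal the others. Let $\bar p$ and $\varsigma$ be the conditional mean and standard deviation, and let $\Xi'$ be the value of $\Xi$ for the restricted polynomial.

In the orthogonal expansion of $p$, each nonconstant monomial contains a free variable with probability at most $2a_0$. Hence $\mathbb E\varsigma^2\le2a_0\rho^2$, and $\mathbb E\bar p^2\ge1/2$. Since $\mathbb E\bar p^4\le C_H$, the Paley–Zygmund inequality gives $\mathbb P(|\bar p|\ge1/2)\ge c_0:=1/(16C_H)$. Chebyshev's inequality also gives $\mathbb P(|\bar p|<1/2)\le8\rho^2$. From $\Xi'\le\frac14\mathbf 1\{|\bar p|<1/2\}+2\varsigma$, we obtain
$$\mathbb E\,\Xi'\le\tfrac14\min(1-c_0,8\rho^2)+2\sqrt{2a_0}\,\rho.$$
Choose $a_0$ so that $8\sqrt{2a_0}=c_0/2$. Treating $\rho\le1/4$ and $\rho>1/4$ separately shows that $\mathbb E\,\Xi'\le(1-c_0/2)\Xi$. Define $\kappa$ by $a_0^\kappa=1-c_0/2$.

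Let $k$ be the largest integer with $a_0^k\ge a$. Since $D_S$ increases with $S$, we may enlarge $S$ until every inclusion probability equals $a_0^k$. Then $S$ is independent of $\sigma$ and arises from $k$ successive restrictions. The final ratio $\rho_k$ therefore satisfies $\mathbb E\rho_k\le a_0^{k\kappa}\le Ca^\kappa$.

Condition on $S$ and the revealed signs, and normalize the restricted polynomial if it is nonzero. The variances of the signs lie in $[3/4,1]$, so the orthogonal expansion gives $\mathbb ED_S^2\le C\rho_k^2$. The conditional probability in question is thus at most
$$\mathbb P(|p|<1/2)+\mathbb P(D_S>u/2)\le8\rho_k^2+C\rho_k/u.$$
Taking expectations completes the proof. □

### D.2 Coupling the Null and the Alternative

Use the family of Appendix B with $N=2n$ and $\lambda=12a^{-1}N^{2/(d+1)}\sqrt{\log N}$. Lemma 4(c) gives
$$N^2\,\mathbb E\langle b_\theta,b_{\theta'}\rangle^2+N^4\,\mathbb E\langle b_\theta,b_{\theta'}\rangle^4\le C.\tag{5}$$

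**Step 1: Represent responses by signs.** Let $U^+,U^-$ be independent uniform variables on $[0,1]$, and let $g$ be a density with values in $[1/2,3/2]$. If a sign $\sigma$ has conditional mean $g(U^+)-g(U^-)$, then $U^\sigma$ has density $\int_0^1(1+g(y)-g(u))\,du=g(y)$.

Draw the *design* $(X_i,U_i^+,U_i^-)_{i\le N}$ independently of $\theta$. Let $A_i=1$ for $i\le n$ and $A_i=-1$ otherwise. Put
$$v_i=f(X_i)\big(\zeta'(U_i^+)-\zeta'(U_i^-)\big),\qquad\beta_i=A_i\big(b_\theta(X_i,U_i^+)-b_\theta(X_i,U_i^-)\big).$$
Both are at most $1/4$ in absolute value.

Let $S$ contain each index independently with probability $a$. Off $S$, let $\sigma_i=\sigma_i'$ be independent fair signs. On $S$, draw $\sigma_i$ and $\sigma_i'$ independently, with means $v_i$ and $v_i+\beta_i$. By (3), given $\theta$, the responses $U_i^{\sigma_i}$ produce data from $(P_\theta^0,P_\theta^0)$, and the responses $U_i^{\sigma_i'}$ produce data from $(P_\theta,Q_\theta)$.

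A pairwise statistic takes the values $p(\sigma)$ and $p(\sigma')$ on these two data sets. Here $p$ is a multilinear polynomial of degree at most two, whose coefficients depend only on the design and the auxiliary randomness.

**Step 2: Control the stripes.** Define a function of the design by
$$\Gamma=1+\Big(\sum_{i\ne j}(\mathbb E_\theta\beta_i\beta_j)^2\Big)^{1/2}+\Big(\sum_{i,j,k,l\text{ distinct}}(\mathbb E_\theta\beta_i\beta_j\beta_k\beta_l)^2\Big)^{1/2}.$$
Since $\int b_\theta\,dy=0$, the mean of $\beta_i(\theta)\beta_i(\theta')$ over the design is $2\langle b_\theta,b_{\theta'}\rangle$. Independence over $i$ and (5) therefore give $\mathbb E\Gamma\le C$.

For every vector $z$ and every symmetric matrix $H$ with zero diagonal, neither depending on $\theta$,
$$\mathbb E_\theta(z\cdot\beta)^2\le\Gamma\|z\|^2,\qquad\mathbb E_\theta\|H\beta\|^2\le\Gamma\|H\|_F^2,\qquad\mathbb E_\theta(\beta^\top H\beta)^2\le5\Gamma\|H\|_F^2.\tag{6}$$
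The first bound is Cauchy–Schwarz on the off-diagonal terms. The second follows by summing over rows. The third follows from the second, Cauchy–Schwarz and the identity
$$(\beta^\top H\beta)^2=\sum_{\text{distinct}}H_{ij}H_{kl}\beta_i\beta_j\beta_k\beta_l+4\sum_i\beta_i^2(H\beta)_i^2-2\sum_{i,j}H_{ij}^2\beta_i^2\beta_j^2.$$

**Step 3: Bound the change in the statistic.** Condition on the design, the auxiliary randomness, $S$ and the signs off $S$. All of these are independent of $\theta$. Regard $p$ as a polynomial in the coordinates in $S$, and restrict all vectors to $S$. Write $H$ for its quadratic part, and put
$$L=\nabla p(v),\qquad W=\|L\|+\|H\|_F.$$
The vector $v$ is linear in $t\in\mathbb R^{2d}$. So $L$ lies in a subspace $E$ of dimension at most $2d+1$ that does not depend on $\theta$. Hence $|L\cdot\beta|\le\|L\|\,\|\operatorname{proj}_E\beta\|$, and (6) gives $\mathbb E_\theta\|\operatorname{proj}_E\beta\|^2\le(2d+1)\Gamma$.

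Write $\sigma=v+\epsilon$ and $\sigma'=v+\beta+\epsilon'$. Given $\theta$, the coordinates of $\epsilon$ and $\epsilon'$ are independent and centered, with variance at most one. We have
$$p(\sigma')-p(\sigma)=L\cdot\beta+\beta^\top H\beta+(L+2H\beta)\cdot\epsilon'+\epsilon'^\top H\epsilon'-L\cdot\epsilon-\epsilon^\top H\epsilon.$$
Square, divide by $W^2$, and average first over $\epsilon,\epsilon'$ and then over $\theta$. With the convention $0/0=0$, (6) bounds the result by $C\Gamma$.

Also $\nabla p(\sigma)=L+2H\epsilon$, so $W\le D_S(1+2\|H\epsilon\|/\|H\|_F)$ and $\mathbb E(W/D_S)^2\le C$. Removing the conditioning and applying Cauchy–Schwarz,
$$\mathbb E\,\frac{|p(\sigma')-p(\sigma)|}{D_S}\le C.\tag{7}$$

**Step 4: Compare signs.** Given $\theta$, the design and the auxiliary randomness, the $\sigma_i$ are independent with means $av_i$. Given $\sigma$ as well, the events $\{i\in S\}$ are independent, with probabilities
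$$a\,\frac{1+v_i\sigma_i}{1+av_i\sigma_i}\le2a.$$
Lemma 5 therefore applies. Take $u=a^{\kappa/2}$. By that lemma, (7) and Markov's inequality, with probability at least $1-Ca^{\kappa/2}$,
$$|p(\sigma')-p(\sigma)|\le\frac{D_S}{2u}\le\frac{|p(\sigma)|}2.$$
On this event the two signs agree, including the case of a zero value.

A union bound shows that the test makes the same decision on both data sets, except with probability $CJa^{\kappa/2}$. This is an average over $\theta$, so it holds for some fixed $\theta$. Choose $a=c(\delta/J)^{2/\kappa}$ with $c$ small. Lemma 4(a) puts both pairs in the model, and Lemma 4(b) gives the stated separation with $K=4/\kappa$. □

## E Proof of Theorem 4 (A Matching MMD Test)

Let $\rho_n=\max\{n^{-2s/(4s+d)},n^{-2/(d+1)}\}$, and now let $m$ be the smallest integer with $2^{-ms}\le\rho_n$. Lemma 2 holds for any $m$.

For $0\le l\le\bar l:=\lceil ms\rceil$, let $\mathcal P_l$ be the partition of $[0,1]^{d+1}$ into dyadic boxes of width $\min(2^{-l},2^{-m-m_0})$ in each covariate and height $2^{-l}$. Put $k_l=|\mathcal P_l|$, $u_l=2^{-l}k_l^{1/4}$ and $U=\sum_lu_l$. We use the positive definite kernel
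$$\mathsf K(z,z')=\sum_lu_l\sqrt{k_l}\;\mathbf 1\{z,z'\text{ lie in the same box of }\mathcal P_l\}.$$

**Step 1: Compare the discrepancies.** On each dyadic cube $B$ of level $l$, approximate a curve $g_i$ from Lemma 2 by the constant $2^{-l}\lceil2^l\sup_Bg_i\rceil$. These staircases decrease with $l$. Since $s\ge1$, they lie between $g_i$ and $g_i+C2^{-l}$. Use the last one as $\tilde g_i$ in (2), and telescope as in Lemma 3.

Over $e_i$, the region between the staircases of levels $l$ and $l-1$ is a union of boxes of $\mathcal P_l$, up to a null set. By (1), each box receives total weight at most $C2^{-l}$. Hence
$$w\le C\rho_n+C\sum_l2^{-l}\sum_{A\in\mathcal P_l}|\mu(A)|\le C\rho_n+C\sqrt U\,\mathrm{MMD}.$$
The last step is Cauchy–Schwarz, since $\mathrm{MMD}^2=\sum_lu_l\sqrt{k_l}\sum_{A\in\mathcal P_l}\mu(A)^2$.

**Step 2: Bound the variance.** The joint densities are bounded, so $M(A)\le C/k_l$ for $A\in\mathcal P_l$. Thus $\|\mathsf K\|_{L^2(M\otimes M)}\le CU$. Let $\phi$ be the feature map of $\mathsf K$, and let $z_i,z_i'$ denote the two joint samples. The statistic
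$$T=\frac1{n(n-1)}\sum_{i\ne j}\big\langle\phi(z_i)-\phi(z_i'),\ \phi(z_j)-\phi(z_j')\big\rangle$$
has mean $\mathrm{MMD}^2$. The operator norm of $\int\phi\otimes\phi\,dM$ is at most its Hilbert–Schmidt norm, which is $\|\mathsf K\|_{L^2(M\otimes M)}$. The variance formula for a U-statistic therefore gives
$$\operatorname{Var}T\le C\big(U\,\mathrm{MMD}^2/n+U^2/n^2\big).$$
By Chebyshev's inequality, rejecting when $T$ exceeds a large multiple of $U/n$ has level at most $\eta$. It has power at least $1-\eta$ once $\mathrm{MMD}^2\ge CU/n$. By Step 1, this test separates at radius $C(\rho_n+U/\sqrt n)$.

**Step 3: Evaluate the rate.** Since $k_l\le C2^l(2^{md}+2^{ld})$,
$$U\le C2^{md/4}+C\sum_{l\le\bar l}2^{l(d-3)/4}.$$
The first term is at most $C\rho_n^{-d/(4s)}\le C\rho_n\sqrt n$. If $d\le3$, the sum is at most $C(m+1)$ and is absorbed by the first term. If $d>3$, it is at most $C\rho_n^{-(d-3)/4}\le C\rho_n\sqrt n$. Hence $U/\sqrt n\le C\rho_n$. □
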